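# Necessary and Sufficient Conditions for the Semicontinuity of Linear Systems with an Exact Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the feasible set mapping of a consistent linear system with arbitrarily many equations and inequalities, whose coefficients are perturbed uniformly while the variable is confined to a fixed set $X\subset\mathbb R^n$. Amaya, Bosch and Goberna gave necessary conditions and sufficient conditions for its lower semicontinuity, which match in special cases. We introduce a condition on the nominal data that is always necessary. With no bound on the coefficients, it is also sufficient when there are no equations, when $X$ is locally convex, and when $X$ is any closed set and the matrix of the equations avoids a meager set, which does not depend on their right-hand side. The exceptions cannot be removed: for finite unions of polyhedral cones, deciding lower semicontinuity among the systems that satisfy the condition is coNP-hard with two equations and $\forall\mathbb R$-hard with three. We also characterize closedness and upper semicontinuity geometrically when $X$ is a finite union of convex sets or the left-hand side is bounded.

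**Mathematics Subject Classification:** Primary: 49K40, 90C34; Secondary: 15A39, 90C60.

**Key words:** Stability, feasible set mapping, strong Slater condition, linear semi-infinite programming, existential theory of the reals.

## 1 Introduction

Fix a non-empty set $X\subset\mathbb R^n$ and a *nominal* system
$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\},$$
where $W$ and $E$ are disjoint sets of any cardinality and $T:=W\cup E\neq\emptyset$. Let $F$ be its solution set in $\mathbb R^n$ and let $F^X:=F\cap X$. The space $\Theta$ of all systems $\sigma_1=\{c_t'x\ge d_t,\ t\in W;\ c_t'x=d_t,\ t\in E\}$ carries the extended distance
$$d(\sigma_1,\sigma)=\sup_{t\in T}\|(c_t,d_t)-(a_t,b_t)\|_\infty .$$
The *feasible set mapping* $\mathcal F^X:\Theta\rightrightarrows\mathbb R^n$ sends $\sigma_1$ to its set of solutions in $X$, which is never perturbed. We write $\Theta_c^X$ for the systems that have a solution in $X$, and $\widehat\Theta$ for those whose left-hand side (LHS) $t\mapsto c_t$ is bounded.

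For $X=\mathbb R^n$ and $E=\emptyset$, lower semicontinuity at a consistent system amounts to the existence of a strong Slater (SS) point [10], and upper semicontinuity is characterized in [5]. A quantitative study of the latter for finite systems is [3]. The distance to ill-posedness in the presence of equations is computed in [4] for $X=\mathbb R^n$, and in [9] for finite-dimensional data and a closed convex $X$. Robinson's regularity theory [17] covers closed convex sets $X$ when all the coefficients are bounded. Systems of nonlinear inequalities are treated in [6] and [11].

The model with an arbitrary $X$ is that of Amaya and Goberna [2] and of Amaya, Bosch and Goberna [1]. The central result of [1], Proposition 13, says that $\mathcal F^X$ is lower semicontinuous at $\sigma$ if $X$ is convex and its interior contains an SS point. When there are equations, it also requires that they be independent and that $\sigma\in\widehat\Theta$. Characterizations are obtained there for $X=\mathbb R^n$ and, without equations, for closed convex or discrete $X$, partly under boundedness assumptions.

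We replace these hypotheses by a single condition. For $\varepsilon>0$ put
$$S_\varepsilon:=\{x\in\mathbb R^n\mid a_t'x\ge b_t+\varepsilon,\ t\in W\},\qquad S:=\bigcup_{\varepsilon>0}S_\varepsilon .$$
When $m:=|E|$ is finite, write the equations as $Ax=h$. We say that $\sigma\in\Theta_c^X$ satisfies the *open Slater condition* if

> **(OS)** $E$ is finite and, for each open set $U$ that meets $F^X$, there is $\varepsilon>0$ such that $h\in\operatorname{int}A(X\cap U\cap S_\varepsilon)$.

Our main result (Theorems 5 and 6) is that (OS) is always necessary for lower semicontinuity, and that it is sufficient, with no bound on the coefficients, in each of the following cases:

- $X$ is locally convex, which covers convex, open, discrete and mixed-integer convex sets;
- $X$ is arbitrary, and $E=\emptyset$ or $|E|\ge n$;
- $X$ is a locally finite union of closed convex sets and $|E|=1$;
- $X$ is any closed set and $A$ lies outside a meager set that does not depend on $h$.

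For convex $X$ the test reduces to the single inclusion $h\in\operatorname{int}A(X\cap S)$ (Theorem 7). Condition (OS) is not sufficient in general. Indeed, unless P = NP, no polynomial-time test can complete it, even for two equations on a finite union of polyhedral cones (Theorem 13).

Section 2 collects notation and two lemmas. Sections 3 and 4 deal with closedness and lower semicontinuity, Section 5 with the sharpness of the latter results, and Section 6 with upper semicontinuity. Section 7 applies the results to three finite models:
$$\begin{aligned}
P_1:&\quad Ax=h,\quad x\in K\ \ (K\text{ a closed convex cone}),\\
P_2:&\quad Bx\ge b,\ Ax=h,\quad x\in\mathbb Z^p\times\mathbb R^{n-p},\\
P_3:&\quad Bx\ge b,\ Ax=h,\quad x\text{ has at most }p\text{ non-zero coordinates}.
\end{aligned}$$

## 2 Preliminaries

We use conv, cl, int, rint and bd in their usual sense. The open Euclidean ball is $B(x;r)$, and $0^+Y$ is the recession cone of a convex set $Y$. For any set $Y$, the *asymptotic cone* $Y^\infty$ consists of $0_n$ and the positive multiples of the limits $\lim x_r/\|x_r\|$ with $x_r\in Y$ and $\|x_r\|\to\infty$. The set $X$ is *locally convex* if each of its points is the center of an open ball whose intersection with $X$ is convex. Standard facts on relative interiors, recession cones and convex functions are taken from [18, Sections 6–8].

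The mapping $\mathcal F^X$ is:

- *closed* at $\sigma$ if $\sigma_r\to\sigma$, $x_r\in\mathcal F^X(\sigma_r)$ and $x_r\to x$ imply $x\in F^X$;
- *lower semicontinuous* (lsc) at $\sigma$ if every open set that meets $F^X$ also meets $\mathcal F^X(\sigma_1)$ for all $\sigma_1$ near $\sigma$;
- *upper semicontinuous* (usc) at $\sigma$ if every open set that contains $F^X$ also contains $\mathcal F^X(\sigma_1)$ for all $\sigma_1$ near $\sigma$.

The system $\sigma$ is *stably consistent* if $\sigma\in\operatorname{int}\Theta_c^X$. The prefix RHS, as in RHS-lsc, means that only the right-hand side is perturbed.

The SS points of $\sigma$ are the points of $F\cap S$. Each $S_\varepsilon$ is closed and convex, and $S$ is convex. If $\sigma\in\widehat\Theta$, then $S_\varepsilon\subset\operatorname{int}S_{\varepsilon/2}$, so $S$ is open. If $W=\emptyset$, then $S_\varepsilon=\mathbb R^n$. If $E=\emptyset$, we put $\mathbb R^0=\{0\}$, so that $h\in\operatorname{int}A(Y)$ just means $Y\neq\emptyset$.

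For all $\sigma_1\in\Theta$, $t\in T$ and $x\in\mathbb R^n$,
$$|(c_t'x-d_t)-(a_t'x-b_t)|\le d(\sigma_1,\sigma)\,(1+\|x\|_1).\tag{1}$$
Define the *residual* and the *relative residual* by
$$f(x):=\sup\big(\{0\}\cup\{b_t-a_t'x\mid t\in W\}\cup\{|b_t-a_t'x|\mid t\in E\}\big),\qquad \rho(x):=\frac{f(x)}{1+\|x\|_1}.$$
The function $f:\mathbb R^n\to[0,+\infty]$ is convex and lower semicontinuous, and $F=f^{-1}(0)$. In particular, $f$ is continuous on each closed segment on which it is finite. Put
$$D:=\{x\in X\mid f(x)<+\infty\},\qquad G:=D\setminus F .$$
If $\sigma\in\widehat\Theta$ and $F\ne\emptyset$, then $f$ is finite and Lipschitz, so $D=X$.

The first lemma is a version of the Oettli–Prager theorem [15]; see also [3, Lemma 1].

**Lemma 1** *Let $0\le\delta<+\infty$. A point $x$ solves some $\sigma_1$ with $d(\sigma_1,\sigma)\le\delta$ if and only if $\rho(x)\le\delta$.*

**Proof:** Necessity follows from (1). For sufficiency, let $v_t:=\max\{0,b_t-a_t'x\}$ for $t\in W$ and $v_t:=b_t-a_t'x$ for $t\in E$. Taking signs coordinatewise, set
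$$c_t:=a_t+\frac{v_t\operatorname{sign}(x)}{1+\|x\|_1},\qquad d_t:=b_t-\frac{v_t}{1+\|x\|_1}.$$
Then $c_t'x-d_t=a_t'x-b_t+v_t$, so $x$ solves $\sigma_1$, and $d(\sigma_1,\sigma)=\rho(x)$. $\square$

Let $\Sigma_m:=\{-1,1\}^m$, which is a singleton when $m=0$. For $s\in\Sigma_m$ let $O_s:=\{v\in\mathbb R^m\mid s_iv_i>0\text{ for all }i\}$. Testing perturbed equations by means of $2^m$ sign patterns is a device of Rohn [19].

**Lemma 2** *If $v_s\in O_s$ for every $s\in\Sigma_m$, then $0_m\in\operatorname{conv}\{v_s\mid s\in\Sigma_m\}$.*

**Proof:** Otherwise some $\lambda\in\mathbb R^m$ satisfies $\lambda'v_s<0$ for all $s$. This fails for any $s$ with $s_i\lambda_i\ge0$ for all $i$. $\square$

## 3 Closedness of $\mathcal F^X$

By [1, Proposition 10], the inclusion $F\cap\operatorname{cl}X\subset X$ characterizes closedness when $\sigma\in\widehat\Theta$. For an unbounded LHS it is not necessary, even if $X$ is convex [1, Example 11]. The remedy is to use $D$.

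**Proposition 3** *Let $\sigma\in\Theta_c^X$.*

*(i) $\mathcal F^X$ is closed at $\sigma$ if and only if $X$ contains the limit of every convergent sequence $\{x_r\}\subset X$ with $f(x_r)\to0$.*

*(ii) If $F\cap\operatorname{cl}D\subset X$, then $\mathcal F^X$ is closed at $\sigma$. The converse is true if $\sigma\in\widehat\Theta$ or $X$ is a finite union of convex sets.*

**Proof:** By Lemma 1, a convergent sequence $\{x_r\}\subset X$ satisfies $x_r\in\mathcal F^X(\sigma_r)$ for some $\sigma_r\to\sigma$ and all large $r$ exactly when $f(x_r)\to0$. Its limit then lies in $F\cap\operatorname{cl}D$. This proves (i) and the first part of (ii).

For the converse, let $y\in F\cap\operatorname{cl}D$. By (i), it suffices to find $p_r\in X$ with $p_r\to y$ and $f(p_r)\to0$. If $\sigma\in\widehat\Theta$, this follows from the continuity of $f$. In the other case $D$ is a finite union of convex sets $D_i$, and $y\in\operatorname{cl}D_i$ for some $i$. For $z\in\operatorname{rint}D_i$ we have
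$$p_r:=y+\tfrac1r(z-y)\in D_i,\qquad f(p_r)\le\tfrac1r f(z)\to0,\tag{2}$$
as required. $\square$

## 4 Lower semicontinuity of $\mathcal F^X$

We call $(A,h)$ *stably solvable on* $Y\subset\mathbb R^n$ if $A_1x=h_1$ has a solution in $Y$ for all $(A_1,h_1)$ near $(A,h)$. The next lemma disposes of the perturbations of the inequalities.

**Lemma 4** *Let $\sigma\in\Theta_c^X$.*

*(i) $\mathcal F^X$ is RHS-lsc at $\sigma$ if and only if (OS) holds.*

*(ii) $\mathcal F^X$ is lsc at $\sigma$ if and only if $E$ is finite and, for each open set $U$ that meets $F^X$, there is $\varepsilon>0$ such that $(A,h)$ is stably solvable on $X\cap U\cap S_\varepsilon$.*

**Proof:** Either kind of lower semicontinuity implies RHS-stable consistency. This forces $|E|\le n$, because the right-hand sides for which $n+1$ given equations are solvable form a proper subspace of $\mathbb R^{n+1}$.

Given $U$, choose $\varepsilon>0$ such that every admissible perturbation of size at most $\varepsilon$ has a solution in $X\cap U$. Apply this to the systems whose inequalities are $a_t'x\ge b_t+\varepsilon$, $t\in W$, and whose equations are $Ax=h_1$ in case (i) and $A_1x=h_1$ in case (ii). This gives both direct implications.

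For the converses we may assume that $U$ is bounded. By (1), if $\sigma_1$ is close enough to $\sigma$, then every point of $U\cap S_\varepsilon$ satisfies the inequalities of $\sigma_1$. Hence any solution of the equations of $\sigma_1$ in $X\cap U\cap S_\varepsilon$ belongs to $\mathcal F^X(\sigma_1)\cap U$. $\square$

Statement (ii) holds for every $X$, but it still refers to perturbed matrices. The next two theorems eliminate them.

**Theorem 5** *Let $\sigma\in\Theta_c^X$. If $\mathcal F^X$ is lsc at $\sigma$, then (OS) holds. The converse is true in each of the following cases:*

*(a) $E=\emptyset$ or $|E|\ge n$;*

*(b) $X$ is locally convex;*

*(c) $|E|=1$ and $X$ is a locally finite union of closed convex sets;*

*(d) $|E|=1$, $X$ is locally connected and $\sigma\in\widehat\Theta$.*

**Proof:** Necessity follows from Lemma 4(i). Assume (OS), and let $U$ be an open set that meets $F^X$. We verify the condition in Lemma 4(ii).

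(a) Let $Y:=X\cap U\cap S_\varepsilon$, with $\varepsilon$ given by (OS). If $E=\emptyset$, stable solvability on $Y$ only means $Y\neq\emptyset$. If $m\ge n$, then $A$ is onto by (OS), so it is invertible and $A^{-1}h\in\operatorname{int}Y$. Hence $A_1^{-1}h_1\in Y$ for $(A_1,h_1)$ near $(A,h)$.

(b) Shrink $U$ to a ball, centered at a point of $F^X$, such that $X\cap U$ is convex. By (OS), for some $\varepsilon>0$ the convex set $Y:=X\cap U\cap S_\varepsilon$ contains points $x_s$, $s\in\Sigma_m$, with $Ax_s-h\in O_s$. For $(A_1,h_1)$ near $(A,h)$ we still have $A_1x_s-h_1\in O_s$. By Lemma 2, some convex combination of the $x_s$ solves $A_1x=h_1$.

In cases (c) and (d), we first use (OS) to pick $\varepsilon>0$ and
$$\widehat x\in F^X\cap U\cap S_\varepsilon.\tag{3}$$
It suffices to find $\eta>0$ and a connected set $Y\subset X\cap U\cap S_\eta$ containing points $x^-,x^+$ with $Ax^-<h<Ax^+$. Indeed, these strict inequalities survive small perturbations of $(A,h)$, and the intermediate value theorem then gives a solution in $Y$.

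(c) Take an open ball $V\subset U$, centered at $\widehat x$, that meets only those convex pieces of $X$ which contain $\widehat x$. Condition (OS) for $V$ gives $\eta\in\,]0,\varepsilon]$ and points $x^\pm\in X\cap V\cap S_\eta$ with $Ax^-<h<Ax^+$. Take $Y:=[x^-,\widehat x]\cup[\widehat x,x^+]$.

(d) Since $\widehat x\in\operatorname{int}S_{\varepsilon/2}$, there is an open set $V\ni\widehat x$ such that $Y:=X\cap V$ is connected and contained in $U\cap S_{\varepsilon/2}$. Condition (OS) for $V$ gives $x^\pm\in Y$. $\square$

When $E=\emptyset$, (OS) says that the SS points in $X$ are dense in $F^X$. Thus the sufficient condition of [1, Proposition 16(i)] is also necessary, for every $X$.

We now turn to arbitrary closed sets. The category argument below is in the spirit of Fort's theorem [7] on generic continuity. The conclusion is of a different kind, since it holds for every $h$, including those at which lower semicontinuity fails.

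**Theorem 6** *Let $X$ be closed and let $m\ge1$. Consider systems $\sigma\in\Theta_c^X$ with $m$ equations $Ax=h$.*

*(i) For each fixed system of inequalities there is a meager set $\mathcal N\subset\mathbb R^{m\times n}$ such that, for all $A\notin\mathcal N$ and all $h$, $\mathcal F^X$ is lsc at $\sigma$ if and only if (OS) holds.*

*(ii) A single meager set $\mathcal E$, depending only on $X$ and $m$, serves for all systems of inequalities with bounded LHS.*

*(iii) If $X$ is also semialgebraic, then $\mathcal E$ can be taken inside the zero set of a non-zero polynomial.*

**Proof:** Only the sufficiency of (OS) needs proof. Call a ball *rational* if its center and radius are rational. For a closed set $Z\subset\mathbb R^n$, a closed rational ball $K\subset\mathbb R^n$ and an open rational ball $V\subset\mathbb R^m$, let
$$\Gamma(Z,K,V):=\{C\in\mathbb R^{m\times n}\mid V\subset C(Z\cap K)\}.$$
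This set is closed, because $Z\cap K$ is compact. Its boundary is therefore nowhere dense, and
$$\mathcal N(Z):=\bigcup_{K,V}\operatorname{bd}\Gamma(Z,K,V)$$
is meager. We claim that
$$A\notin\mathcal N(Z),\ \ h\in\operatorname{int}A(Z\cap K)\ \Longrightarrow\ (A,h)\text{ is stably solvable on }Z\cap K.\tag{4}$$
Indeed, choose $V$ with $h\in V\subset A(Z\cap K)$. Then $A$ belongs to $\Gamma(Z,K,V)$ but not to its boundary. So $V\subset A_1(Z\cap K)$ for all $A_1$ near $A$, which proves (4).

(i) Put $\mathcal N:=\bigcup_{k\ge1}\mathcal N(X\cap S_{1/k})$. Let $A\notin\mathcal N$, assume (OS), and let $U$ be an open set that meets $F^X$. Choose a closed rational ball $K\subset U$ whose interior meets $F^X$. By (OS), $h\in\operatorname{int}A(X\cap S_{1/k}\cap K)$ for some $k$. Now (4) and Lemma 4(ii) apply.

(ii) Let $\mathcal E$ be the set of matrices $C$ for which some $x\in X$ has both of the following properties:

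- $Cx\in\operatorname{int}C(X\cap B(x;r))$ for every $r>0$;
- $(C,Cx)$ fails to be stably solvable on $X\cap B(x;r)$ for some $r>0$.

Applying (4) to a closed rational ball $K\subset B(x;r)$ with $x\in\operatorname{int}K$, we see that $\mathcal E\subset\mathcal N(X)$. So $\mathcal E$ is meager.

Let $\sigma\in\widehat\Theta$ satisfy (OS), with $A\notin\mathcal E$. Given $U$, take $\widehat x$ as in (3) and $r>0$ with $B(\widehat x;r)\subset U\cap S_{\varepsilon/2}$. By (OS), $A$ and $\widehat x$ have the first property, so they cannot have the second. Hence $(A,h)$ is stably solvable on $X\cap B(\widehat x;r)\subset X\cap U\cap S_{\varepsilon/2}$, and Lemma 4(ii) applies.

(iii) The definition of $\mathcal E$ is a first-order formula, so $\mathcal E$ is semialgebraic by the Tarski–Seidenberg theorem. Being meager, it has empty interior. A semialgebraic set with empty interior lies in the zero set of a non-zero polynomial. $\square$

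For convex $X$ there is no need to localize, and the margin of stability can be computed. For finite $E$ and $s\in\{-1,1\}^E=\Sigma_m$, set $s_t:=1$ for $t\in W$ and define
$$g_s(x):=\inf_{t\in T}s_t(a_t'x-b_t),\qquad \gamma:=\min_{s\in\Sigma_m}\ \sup_{x\in X}\ \frac{g_s(x)}{1+\|x\|_1}.$$
Each $g_s$ is concave, is non-negative on $F$, and lies below an affine function. Hence $0\le\gamma<+\infty$ when $\sigma\in\Theta_c^X$.

**Theorem 7** *Let $X$ be convex and $\sigma\in\Theta_c^X$. The following are equivalent:*

*(i) $\mathcal F^X$ is lsc at $\sigma$;*

*(ii) $\sigma$ is stably consistent;*

*(iii) $\sigma$ is RHS-stably consistent;*

*(iv) $E$ is finite and $h\in\operatorname{int}A(X\cap S)$;*

*(v) $E$ is finite and $\gamma>0$.*

*Moreover, whenever $E$ is finite, $\gamma$ is the distance from $\sigma$ to $\Theta\setminus\Theta_c^X$.*

**Proof:** The implications (i)⇒(ii)⇒(iii) are immediate. The argument of Lemma 4, with $U=\mathbb R^n$, gives (iii)⇒(iv). Under (iv) there are $x_s\in X\cap S$ with $Ax_s-h\in O_s$. Then $g_s(x_s)>0$ for all $s$, which is (v).

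By (1) and Lemma 2, for any points $y_s$, $s\in\Sigma_m$,
$$d(\sigma_1,\sigma)<\min_{s}\frac{g_s(y_s)}{1+\|y_s\|_1}\ \Longrightarrow\ \sigma_1\text{ has a solution in }\operatorname{conv}\{y_s\mid s\in\Sigma_m\}.\tag{5}$$

Assume (v), and choose $x_s\in X$ with $g_s(x_s)>0$. Let $U$ be an open ball centered at $\overline x\in F^X$. For small $\lambda>0$ the points $y_s:=\overline x+\lambda(x_s-\overline x)$ lie in the convex set $X\cap U$, and $g_s(y_s)\ge\lambda g_s(x_s)>0$. So (5) gives (i).

It also follows from (5) that every $\sigma_1$ with $d(\sigma_1,\sigma)<\gamma$ belongs to $\Theta_c^X$. For the opposite estimate, fix $s$ attaining the minimum in the definition of $\gamma$. The non-empty convex sets
$$\{(x,\mu)\in X\times\mathbb R\mid \mu\le g_s(x)\}\quad\text{and}\quad\{(x,\mu)\in\mathbb R^n\times\mathbb R\mid\mu>\gamma(1+\|x\|_1)\}$$
are disjoint. A hyperplane separating them is not vertical, since the second set projects onto $\mathbb R^n$. Hence there are $u\in\mathbb R^n$ and $\beta\in\mathbb R$ with
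$$g_s(x)\le u'x+\beta\ \text{ on }X,\qquad u'x+\beta\le\gamma(1+\|x\|_1)\ \text{ on }\mathbb R^n .$$
The second inequality gives $\beta\le\gamma$ and $\|u\|_\infty\le\gamma$.

For $\delta>\gamma$, the system with $c_t:=a_t-s_tu$ and $d_t:=b_t+s_t\delta$ is at distance $\delta$ from $\sigma$. A solution $x\in X$ of this system would satisfy $g_s(x)\ge u'x+\delta>u'x+\beta$, which is impossible. $\square$

For closed $X$ and bounded coefficients, the equivalence of (i)–(iv) can also be derived from [17] by working in $\ell_\infty(T)$. Theorem 7 needs neither assumption.

**Corollary 8** *Let $X$ be convex and $\sigma\in\Theta_c^X\cap\widehat\Theta$. Then $\mathcal F^X$ is lsc at $\sigma$ if and only if $E$ is finite, $A$ maps $\operatorname{span}(X-X)$ onto $\mathbb R^m$, and $\operatorname{rint}X$ contains an SS point.*

**Proof:** Both sides imply $X\cap S\ne\emptyset$, so assume this. Since $S$ is open and convex, $X\cap S$ has the same affine hull as $X$, and its relative interior is $S\cap\operatorname{rint}X$. Therefore $\operatorname{rint}A(X\cap S)=A(S\cap\operatorname{rint}X)$. Also, $A(X\cap S)$ has dimension $m$ exactly when $A$ maps $\operatorname{span}(X-X)$ onto $\mathbb R^m$. Now use Theorem 7(iv). $\square$

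Theorem 7 and Corollary 8 contain Propositions 13 and 14 of [1]. For an unbounded LHS, the criterion of [1, Proposition 14(iv)] really has to be changed.

**Example 9** Let $X=\mathbb R$ and $\sigma=\{tx\ge-1,\ t\in\mathbb N;\ x=0\}$. The origin is an SS point and the equation has a non-zero coefficient. However, $S=[0,+\infty[$, so $h=0\notin\operatorname{int}A(S)$ and $\mathcal F^X$ is not lsc at $\sigma$.

## 5 Sharpness of the conditions for lower semicontinuity

Among closed sets, convexity is exactly what makes (i) and (ii) of Theorem 7 equivalent for all systems.

**Proposition 10** *If $X$ is closed and not convex, there is a finite, stably consistent system of inequalities at which $\mathcal F^X$ is not lsc.*

**Proof:** Take $x,y\in X$ and $p\in\,]x,y[\,\setminus X$. Let $Q$ be a closed cube centered at $0_n$ with $(p+Q)\cap X=\emptyset$. Let $q$ be the point of $[p,y]$ nearest to $p$ such that $q+Q$ meets $X$. Then $q\ne p$. Pick $z\in(q+Q)\cap X$ and put
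$$R:=\{p+\lambda(x-p)\mid\lambda\ge0\}+Q .$$
Let $\sigma$ be a finite system of inequalities, with non-zero vectors $a_t$, whose solution set is the polyhedron $F:=R+(q-p)$. Since $x\in X\cap\operatorname{int}F$, $\sigma$ is stably consistent.

We have $z\in F^X$. Moreover $z\notin R$, since otherwise the convexity of $Q$ would give $z\in p+Q$. So the open set $U:=\mathbb R^n\setminus R$ meets $F^X$.

For $0<\eta<1$, the translate $F-\eta(q-p)$ is contained in $R\cup([p,q[\,+Q)$, so it misses $X\cap U$. These translates are the solution sets of systems that tend to $\sigma$ as $\eta\to0$. $\square$

The next example shows that local connectedness cannot be omitted in Theorem 5(d), and that the exceptional sets of Theorem 6 are needed.

**Example 11** Let $\sigma=\{x_2=0\}$ and consider the compact set
$$X=\{0_2\}\cup\bigcup_{j\ge1}\Big\{\big(\tfrac1j,\xi\big)\ \Big|\ \tfrac1{j+1}\le|\xi|\le\tfrac1j\Big\}.$$
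Then $F^X=\{0_2\}$ and (OS) holds. Consider the line
$$x_2=\tfrac1{k+1}-\tfrac1{k+2}\big(x_1-\tfrac2{2k+1}\big).$$
On it, $0<x_2<\frac1{k+1}$ when $\frac1k\le x_1\le1$, and $x_2>\frac1{k+1}$ when $x_1\le\frac1{k+1}$. So it misses $X$. Letting $k\to\infty$, we see that $\mathcal F^X$ is not lsc at $\sigma$.

For finite unions of polyhedra, Theorem 5 settles the case $|E|\le1$. We now show what happens with more equations. Two related phenomena are known: the set of Q-matrices of linear complementarity theory is not open [12], and robust solvability under arbitrary continuous perturbations is in general undecidable [8].

Let $k\ge1$, and let $Y\subset\mathbb R^N$ be a non-empty finite union of polytopes. Let $\Delta\subset\mathbb R^{\Sigma_k}$ be the convex hull of the unit vectors $e_s$, $s\in\Sigma_k$. We use variables $x=(z,\tau,v)$, with $z\in\mathbb R^k$, $\tau\in\mathbb R$ and $v=(y,w)\in\mathbb R^N\times\mathbb R^{\Sigma_k}$. Define
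$$\Pi:=\big(\{0_k\}\times Y\times\Delta\big)\ \cup\ \bigcup_{s\in\Sigma_k}\big(([-2,2]^k\setminus O_s)\times\{0_N\}\times\{e_s\}\big),$$
$$X:=\{(z,\tau,0)\mid\tau\le\|z\|_\infty\}\ \cup\ \{\lambda(z,1,v)\mid\lambda\ge0,\ (z,v)\in\Pi\}.$$
The set $\Pi$ is a finite union of polytopes, so $X$ is a finite union of polyhedral convex cones.

**Lemma 12** *For this $X$ and $\sigma=\{z=0_k,\ \tau=0\}$, we have $F^X=\{0\}$ and (OS) holds. Moreover, $\mathcal F^X$ is lsc at $\sigma$ if and only if $0_k\in M(Y)$ for every $k\times N$ matrix $M$.*

**Proof:** Clearly $F^X=\{0\}$. Consider the equations $z=p$, $\tau=\theta$. If $\theta\le\|p\|_\infty$, they have the solution $(p,\theta,0)\in X$. Otherwise they have the solution $\theta\,(p/\theta,1,(0_N,e_s))\in X$, for any $s$ with $p\notin O_s$. These solutions tend to $0$ with $(p,\theta)$, so (OS) holds.

Suppose that $0_k\notin M(Y)$ for some $M$. Since $Y$ is compact, there is $\eta>0$ such that the linear map $L(y,w):=My+\eta\sum_sw_s\,s$ has no zero on $Y\times\Delta$. The systems
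$$\{z=\varepsilon Lv,\ \tau=\varepsilon\},\qquad\varepsilon>0,$$
tend to $\sigma$ as $\varepsilon\to0$. They have no solution in the first part of $X$, because there $v=0$, which forces $z=0_k$ and $\tau\le0$. A solution in the second part would give $(z,v)\in\Pi$ with $z=\varepsilon Lv$. If $z=0_k$ and $v\in Y\times\Delta$, this contradicts the choice of $\eta$. If $v=(0_N,e_s)$ and $z\notin O_s$, it contradicts $\varepsilon Lv=\varepsilon\eta s\in O_s$. Hence $\mathcal F^X$ is not lsc at $\sigma$.

Suppose now that $0_k\in M(Y)$ for all $M$. Let $\sigma_1$ be close to $\sigma$. After multiplication by the inverse of its $(z,\tau)$-block, $\sigma_1$ reads
$$z+Lv=p,\qquad\tau+\mu'v=\theta,$$
where $L,\mu,p,\theta$ tend to zero as $\sigma_1\to\sigma$. If $\theta\le\|p\|_\infty$, then $(p,\theta,0)\in X$ is a solution.

Otherwise $\theta>0$. Put $q:=p/\theta$ and $R:=q\mu'-L$. Then $\|q\|_\infty<1$ and $R$ is small. We claim that some $(z,v)\in\Pi$ satisfies $z=q+Rv$. There are two cases.

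- If $q+R(0_N,e_s)\notin O_s$ for some $s$, take $v=(0_N,e_s)$. Here $z\in[-2,2]^k$ because $R$ is small.
- If not, Lemma 2 gives $w\in\Delta$ with $q+R(0_N,w)=0_k$. The hypothesis gives $y\in Y$ with $R(y,0)=0_k$. Take $z=0_k$ and $v=(y,w)$.

For this pair, $z+Lv=(1+\mu'v)q$. Hence $\lambda(z,1,v)$, with $\lambda:=\theta/(1+\mu'v)>0$, is a solution of $\sigma_1$ in $X$. Since $\Pi$ is bounded, the solutions found tend to $0$ as $\sigma_1\to\sigma$. So $\mathcal F^X$ is lsc at $\sigma$. $\square$

The class $\exists\mathbb R$, which contains NP, consists of the problems that reduce in polynomial time to the real solvability of systems of polynomial equations and inequalities with integer coefficients. The class $\forall\mathbb R$ consists of their complements. We use two known results.

- *Betweenness* is NP-complete [16]. The input is a list of triples $(i,j,l)$ of distinct elements of $\{1,\dots,N\}$. The question is whether some linear order places $j$ between $i$ and $l$ for every triple in the list.
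- *Realizability of simple order types* is $\exists\mathbb R$-complete ([14]; see [13, Section 4]). The input is a sign $\chi(J)\in\{-1,1\}$ for each three-element set $J\subset\{1,\dots,N\}$. The question is whether there are $p_1,\dots,p_N\in\mathbb R^2$ with $\operatorname{sign}\delta_J=\chi(J)$ for all $J$. Here $\delta_J$ is the determinant whose columns are $(p_i,1)$, $i\in J$, in increasing order of $i$.

**Theorem 13** *Let $X$ be given as a finite union of rational polyhedral convex cones, with $n$ part of the input, and let $\sigma$ consist of $m$ rational equations. Deciding whether $\mathcal F^X$ is lsc at $\sigma$ is coNP-hard for $m=2$ and $\forall\mathbb R$-hard for $m=3$. This remains true for the instances in which $F^X=\{0_n\}$ and (OS) holds.*

**Proof:** We apply Lemma 12 with $k=m-1$. For each of the two problems above we construct $Y$ so that the answer is positive exactly when $0_k\notin M(Y)$ for some $M$.

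*Case $m=2$.* Given a non-empty list of triples, let $Y$ be the union of the segments $[e_j-e_i,\ e_l-e_j]$, where the $e_i$ are the unit vectors of $\mathbb R^N$. For a row vector $M$, the condition $0\notin M(Y)$ means that $M_j$ lies strictly between $M_i$ and $M_l$ for every triple. Ties among the entries of $M$ can be broken by a small perturbation. So such an $M$ exists exactly when the required order does.

*Case $m=3$.* We may assume $N\ge4$. For $I=\{i_1<i_2<i_3<i_4\}$, define $\kappa_I\in\{-1,1\}^I$ by $\kappa_I(i_l):=(-1)^l\chi(I\setminus\{i_l\})$. Let $Y$ be the union, over all $I$ and all $s\in\{-1,1\}^I\setminus\{\pm\kappa_I\}$, of the polytopes
$$\Big\{y\in\mathbb R^N\ \Big|\ y_i=0\ (i\notin I),\ \ s_iy_i\ge0\ (i\in I),\ \ \sum_{i\in I} y_i=0,\ \ \sum_{i\in I}s_iy_i=1\Big\}.$$
Let $p_1,\dots,p_N$ be the columns of $M$. Then $0_2\notin M(Y)$ is equivalent to the following statement:

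$(*)$ for each $I$, every non-zero affine dependence among the points $p_i$, $i\in I$, has sign vector $\kappa_I$ or $-\kappa_I$.

For this equivalence, note that a dependence with a zero entry is compatible with two sign vectors $s$ that differ in exactly one place. They cannot both belong to $\{\pm\kappa_I\}$.

If all $\delta_J$ are non-zero, Cramer's rule shows that the affine dependences on $I$ are the multiples of
$$\big((-1)^l\,\delta_{I\setminus\{i_l\}}\big)_{l=1}^4.\tag{6}$$
So every realization of $\chi$ satisfies $(*)$.

Conversely, $(*)$ excludes dependences with a zero entry, so all $\delta_J$ are non-zero. By (6), $\chi(J)\operatorname{sign}\delta_J$ takes the same value on any two triples that share two indices. Any two triples are joined by a chain of such steps, so this value is constant. Hence the points, or their mirror images, realize $\chi$.

In both cases $X$ has polynomially many cones, each involving a bounded number of coordinates. Their generators and their defining inequalities can therefore be computed in polynomial time. $\square$

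## 6 Upper semicontinuity of $\mathcal F^X$

Recall that $G$ consists of the points of $X$ whose residual is positive and finite.

**Lemma 14** *$\mathcal F^X$ is usc at $\sigma$ if and only if every sequence $\{x_r\}\subset G$ with $\rho(x_r)\to0$ has a cluster point in $X$.*

**Proof:** Suppose that such a sequence has no cluster point in $X$. Then the open set $U:=\mathbb R^n\setminus\operatorname{cl}\{x_r\mid r\in\mathbb N\}$ contains $F^X$. Lemma 1 gives $\sigma_r\to\sigma$ with $x_r\in\mathcal F^X(\sigma_r)\setminus U$, so $\mathcal F^X$ is not usc at $\sigma$.

Conversely, suppose that $U\supset F^X$ is open, $\sigma_r\to\sigma$ and $x_r\in\mathcal F^X(\sigma_r)\setminus U$. Then $\rho(x_r)\to0$, and $x_r\in G$ for large $r$. Every cluster point lies in $F\setminus U$, and hence outside $X$. $\square$

**Proposition 15** *Let $\sigma\in\Theta_c^X$. If*
$$F\cap\operatorname{cl}G\subset X\qquad\text{and}\qquad G^\infty\cap0^+F=\{0_n\},\tag{7}$$
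*then $\mathcal F^X$ is usc at $\sigma$. The converse is true if $\sigma\in\widehat\Theta$ or $X$ is a finite union of convex sets.*

**Proof:** We have $0^+F=\{u\mid a_t'u\ge0,\ t\in W;\ a_t'u=0,\ t\in E\}$. In particular, $f(x+u)\le f(x)$ for all $x$ and all $u\in0^+F$.

Assume (7), and let $\{x_r\}\subset G$ satisfy $\rho(x_r)\to0$. Any cluster point lies in $F\cap\operatorname{cl}G\subset X$. If there is none, then $\|x_r\|\to\infty$, and along a subsequence $x_r/\|x_r\|\to u\in G^\infty$. Since $f(x_r)/\|x_r\|\to0$, we get $u\in0^+F$, against (7). So Lemma 14 applies.

Conversely, suppose that (7) fails. Then some sequence $\{q_r\}\subset G$ satisfies one of the following:

(α) $q_r\to y\in F\setminus X$;

(β) $\|q_r\|\to\infty$ and $q_r/\|q_r\|\to u\in0^+F$.

We construct a sequence that violates the condition in Lemma 14.

If $\sigma\in\widehat\Theta$, then $f$ is Lipschitz and $\{q_r\}$ itself will do. Under (α), $f(q_r)\to0$. Under (β), fix $\overline x\in F$. The distance from $q_r$ to $\overline x+\|q_r\|u\in F$ is $o(\|q_r\|)$, so $\rho(q_r)\to0$.

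If $X$ is a finite union of convex sets, so is $D$, and we may assume that all $q_r$ lie in one convex set $D_i\subset D$. For any choice of $p_r\in D_i$ there are points
$$x_r\in[p_r,q_r]\cap G\quad\text{with}\quad f(x_r)\le f(p_r)+\tfrac1r.\tag{8}$$
Indeed, take $x_r=p_r$ if $p_r\notin F$, and otherwise use the continuity of $f$ on $[p_r,q_r]$. Fix $z\in\operatorname{rint}D_i$.

Under (α), take $p_r$ as in (2). Then $x_r\to y\notin X$ and $f(x_r)\to0$.

Under (β), $u\in0^+(\operatorname{cl}D_i)$, so $p_r:=z+\|q_r\|u$ belongs to $D_i$. Also $f(p_r)\le f(z)$. Then $x_r/\|q_r\|\to u$ while $f(x_r)$ stays bounded. Hence $\|x_r\|\to\infty$ and $\rho(x_r)\to0$. $\square$

**Corollary 16** *Let $X$ be closed and convex, and let $\sigma\in\Theta_c^X$. Then $\mathcal F^X$ is usc at $\sigma$ if and only if one of the following holds:*

*(a) $F^X$ is bounded;*

*(b) $G$ is bounded;*

*(c) $0^+F^X$ is a half-line and $G^\infty=-0^+F^X$.*

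*Case (c) can occur only if $X$ contains a line.*

**Proof:** We have $G^\infty\subset0^+X$ and $0^+F^X=0^+X\cap0^+F$. This gives the last assertion. It also reduces (7) to $G^\infty\cap0^+F^X=\{0_n\}$, which follows from each of (a), (b) and (c).

Conversely, suppose that $\mathcal F^X$ is usc at $\sigma$ and that (a) and (b) fail. Take any unit vector $u\in0^+F^X$ and any $v=\lim q_r/\|q_r\|$ with $q_r\in G$ and $\|q_r\|\to\infty$. Fix $\overline x\in F^X$ and apply (8) with $p_r:=\overline x+\|q_r\|u\in F^X$. Then $f(x_r)\to0$, so $\{x_r\}$ has a bounded subsequence by Lemma 14. Dividing by $\|q_r\|$ gives $0_n\in[u,v]$, that is, $v=-u$. Since $u$ and $v$ were arbitrary, (c) holds. $\square$

For $X=\mathbb R^n$ and $E=\emptyset$, a characterization by means of a reinforced system was given in [5]. Case (c) occurs, for instance, for $\sigma=\{x_1\ge0\}$ and $X=\mathbb R\times[0,1]^{n-1}$.

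Suppose now that $X$ is closed and convex, $W=\emptyset$ and $\sigma\in\Theta_c^X\cap\widehat\Theta$. Then $G=X\setminus F$ and $G+0^+F^X\subset G$. By (7), $\mathcal F^X$ is usc at $\sigma$ exactly when $F^X$ is bounded or equal to $X$. So the hypothesis $\dim0^+X=n$ can be deleted from [1, Proposition 21].

The converse in Proposition 15 can fail if both of its alternative hypotheses are dropped.

**Example 17** Let $X=\{(j,j^2/2)\mid j=0,1,2,\dots\}$ and $\sigma=\{x_2-2tx_1\ge-t^2,\ t\in\mathbb R\}$. Then $f(x)=\max\{0,x_1^2-x_2\}$ and $G=X\setminus\{0_2\}$. Since $\rho\ge1/5$ on $G$, Lemma 14 shows that $\mathcal F^X$ is usc at $\sigma$. Nevertheless, $(0,1)\in G^\infty\cap0^+F$.

## 7 Conclusions

For every convex $X$ and every system consistent on it, the three continuity properties studied in [1] are now characterized by the nominal data, with no closedness, interiority or boundedness assumption (Proposition 3, Theorem 7 and Proposition 15). For non-convex $X$, lower semicontinuity is characterized by (OS) in the cases of Theorems 5 and 6. Outside those cases we have only the criterion of Lemma 4(ii), which involves nearby equations, and Theorem 13 limits how far it can be simplified.

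Consider finally the models of Section 1, assumed consistent. In all three, $X$ is closed and the LHS is bounded. Hence $\mathcal F^X$ is closed, and it is usc at the nominal system exactly when $(X\setminus F)^\infty\cap0^+F=\{0_n\}$. In addition:

- For $P_1$, lower semicontinuity is Robinson's condition $h\in\operatorname{int}A(K)$. Upper semicontinuity holds exactly when $F^X$ is bounded or equal to $K$, even if $K$ has empty interior.
- For $P_2$, the slices $\{\zeta\}\times\mathbb R^{n-p}$, $\zeta\in\mathbb Z^p$, are relatively open in $X$, so (OS) can be tested on each slice. By Theorem 5(b) and Corollary 8, lower semicontinuity holds exactly when the last $n-p$ columns of $A$ have rank $m$ and every slice that meets $F$ contains a solution of $\{Bx>b,\ Ax=h\}$.
- For $P_3$, $X$ is a finite union of subspaces. Condition (OS) characterizes lower semicontinuity when $m\le1$. For larger $m$ it does so for all $B$, $b$ and $h$, provided that $A$ avoids a fixed algebraic hypersurface.
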